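# Almost Everywhere Convergence to a Root for Descent Flows and Small-Radius Trust-Region Methods on Holomorphic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we ask when descent on $\|F\|$ finds a solution of $F(x)=0$ rather than merely a stationary point. Let $F:\mathbb C^n\to\mathbb C^n$ be holomorphic, and measure the residual in a norm that is analytic away from the origin. We show that the steepest descent flow in any analytic metric, and in particular the continuous Levenberg-Marquardt method, converges to a zero of $F$ from almost every point of a bounded level set. No genericity or nondegeneracy is assumed. Consequently, the trust-region algorithm with an ellipsoidal region converges to a zero from almost every such point, provided that its radii stay below a bound depending on the point. This conclusion fails for the $\ell_1$ residual norm. The main tool is a second-order condition that holds along almost every convergent trajectory of an analytic gradient flow and remains informative at degenerate saddle points. Its proof uses the non-oscillation theorem for gradient trajectories, which appeared in preprint form in December 2026.

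**Key Words:** trust region, steepest descent, global convergence, holomorphic systems, degenerate saddle points, Hardy fields.

## 1. Introduction

We are concerned with the square system
$$F(x)=0, \tag{1}$$
where $F:\mathbb C^n\to\mathbb C^n$ is holomorphic, for example a polynomial map. We identify $\mathbb C^n$ with $\mathbb R^{2n}$. A trust-region method reduces $f=\|F\|_a$ by steps that solve
$$\text{minimize}\quad m_x(s)=\|F(x)+F'(x)s\|_a\qquad\text{subject to}\quad \|s\|_b\le\delta. \tag{2}$$
Euclidean norms give the Levenberg-Marquardt method. The $\ell_1$ and $\ell_\infty$ norms give the linear programming subproblem of Duff, Nocedal and Reid [3].

For real systems and arbitrary norms, El Hallabi and Tapia [5] proved that, on a bounded level set, every accumulation point of the iterates is stationary for $f$. They obtain convergence to a solution when some accumulation point has a nonsingular Jacobian. This is a hypothesis on the outcome of the computation. One would like a hypothesis on $F$ alone.

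For real systems, local minimizers of $f$ stand in the way. A holomorphic map is open on a bounded level set, so all local minimizers there are zeros. This does not settle the matter. The real map $x^3+1$ is also open, yet the steepest descent curve from any $x>0$ ends at the origin. The question is whether a holomorphic system can have a saddle point that attracts a set of positive measure.

Two known arguments bear on this question. Along the Newton flow, $F(x)$ moves on a ray, and almost every ray misses the critical values; see Hirsch and Smale [6]. This also handles Euclidean steepest descent when $n=1$, a case in which Truong [14] has a discrete method of Newton type that converges almost everywhere. For $n\ge2$, steepest descent does not keep $F(x)$ on a ray.

The second argument shows that saddle points whose Hessian has a negative eigenvalue attract a null set; see Lee, Simchowitz, Jordan and Recht [9] and Panageas and Piliouras [11]. Our saddle points need not be of this kind. For
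$$F(x_1,x_2)=(1+x_1^5,\;x_2-x_1^2),$$
the origin is a strict local minimizer of $\|F\|_2$ on every line through it. For degenerate critical points of analytic functions, Szafraniec [13] gives topological conditions under which an open set is attracted. We need a criterion in the opposite direction.

In the present work we prove that, for residual norms analytic away from the origin, the stationary points that are not zeros attract only a null set under the descent flow. They may be degenerate and non-isolated. The proof rests on a general theorem on analytic gradient flows. In its simplest case it says that, along almost every trajectory converging to an isolated critical point, the Hessian at time $t$ is eventually at least $c/t$ times the identity, for some $c>0$. Holomorphy is incompatible with such a bound at a nonzero residual.

Section 2 describes the stationary points of $f$, and Section 3 defines the algorithm and the flow. Section 4 collects the results that we quote, including the non-oscillation theorem [15], [16], and proves a decomposition lemma. Most of the work is in Section 5, which contains the general theorem. Section 6 deduces convergence to a solution for the flow, and for the algorithm with small radii. Section 7 gives a counterexample for the $\ell_1$ norm, and Section 8 contains concluding remarks.

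## 2. Stationary Points of $f=\|F\|$ for Holomorphic $F$

We use the following assumptions.

**(A1)** $F:\mathbb C^n\to\mathbb C^n$ is holomorphic, and $X_0=\{x\mid f(x)\le\gamma\}$ is bounded, where $\gamma>0$ is fixed.

**(A2)** $\|\cdot\|_a$ is a norm on $\mathbb R^{2n}$ that is real analytic away from the origin.

Assumption (A1) holds for every $\gamma$ if $F$ is a polynomial system without zeros at infinity. Assumption (A2) covers all inner product norms, Hermitian or not, and the $\ell_r$ norms with $r$ even.

We write $|\cdot|$ for the Euclidean norm and set
$$\varphi=\tfrac12\|\cdot\|_a^2,\qquad h=\varphi\circ F,\qquad J=F'(x).$$
The gradient of $h$ is locally Lipschitz, and $h$ is analytic where $F\ne0$. A point is *stationary* if $\nabla h$ vanishes there. The function $\varphi$ is strictly convex, since an analytic norm that is constant on a segment would be constant on a line.

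**Lemma 2.1.** *Assume (A1) and (A2). There is a constant $C$ such that, whenever $F(x)\neq0$, some unit vector $v$ satisfies*
$$\nabla^2h(x)(v,v)+\nabla^2h(x)(iv,iv)\le C\,\frac{|\nabla h(x)|^2}{|F(x)|^2}. \tag{3}$$

**Proof.** Since $F''(iv,iv)=-F''(v,v)$, we have for every $v$
$$\nabla^2h(v,v)+\nabla^2h(iv,iv)=\nabla^2\varphi(Jv,Jv)+\nabla^2\varphi(iJv,iJv). \tag{4}$$
By homogeneity, $\nabla^2\varphi$ is bounded and $|\nabla\varphi(w)|\ge c|w|$ with $c>0$. Choose a unit vector $v$ with $|Jv|=\sigma_{\min}(J)$. Because $J$ is square,
$$|\nabla h|=|J^T\nabla\varphi(F)|\ge c\,\sigma_{\min}(J)\,|F|,$$
and (3) follows. □

A submanifold $M$ of $\mathbb C^n$ is *totally real* if $T_xM\cap iT_xM=\{0\}$ at each of its points.

**Lemma 2.2.** *Assume (A1) and (A2). Then*

(i) *the fibers of $F$ in $X_0$ are finite;*

(ii) *there is $\varepsilon_0>0$ such that no stationary point in $X_0$ satisfies $0<f\le\varepsilon_0$;*

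(iii) *the stationary points in $X_0$ that are not zeros form a finite union of totally real analytic submanifolds.*

**Proof.** A fiber that meets $X_0$ is a compact analytic subset of $\mathbb C^n$, and so is finite. The stationary points in $X_0$ form a compact subanalytic set. This set is a finite union of connected analytic submanifolds [2], and $h$ is constant on each. This proves (ii).

For (iii), partition the set in question into finitely many subanalytic analytic submanifolds, and let $M$ be one of them. The points of $M$ where $T_xM\cap iT_xM\ne\{0\}$ form a subanalytic set. It suffices to show that this set has empty interior in $M$. Its closure in $M$ then has smaller dimension, and we can remove it and argue by induction.

If the interior is not empty, then $T_xM\cap iT_xM$ has constant positive dimension on some open subset of $M$. There we can find a smooth nonvanishing vector field $v$ with $v$ and $iv$ tangent to $M$. Since $\nabla h=0$ on $M$, the left side of (4) vanishes. Convexity gives $\nabla^2\varphi(F)Jv=0$, so $\nabla\varphi(F)$ is constant along an integral curve of $v$. By strict convexity $F$ is constant along this curve, contrary to (i). □

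## 3. The Trust-Region Algorithm and the Descent Flow

Let $0<c_0<1$, $0<c_1\le c_2<1$ and $0<\delta_{\min}\le\Delta$. Given $x_k$, the algorithm stops if $s=0$ minimizes $m_{x_k}$. Otherwise it proceeds as follows.

STEP 1. Choose any $\delta\in[\delta_{\min},\Delta]$.

STEP 2. Let $s$ be any solution of (2) with $x=x_k$.

STEP 3. If $f(x_k)-f(x_k+s)\ge c_0\,[f(x_k)-m_{x_k}(s)]$, set $x_{k+1}=x_k+s$. Otherwise choose any $\delta\in[c_1\|s\|_b,\;c_2\|s\|_b]$ and return to STEP 2.

This includes the algorithm of [5] with the usual ratio test and with radii capped at $\Delta$. A *run* is any sequence that these rules permit. Our positive result for the algorithm also assumes

**(A3)** $\|s\|_b^2=s^TGs$ for a real symmetric positive definite matrix $G$.

At a nonstationary point let
$$e(x)=-G^{-1}\nabla h(x)\big/\|G^{-1}\nabla h(x)\|_b .$$
The next lemma is a uniform version, for smooth norms, of Theorem 4.1 in [5].

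**Lemma 3.1.** *Assume (A1)–(A3), and let $Q$ be a compact set without stationary points. There are $r,\kappa,C>0$ such that, for $x\in Q$, every solution $s$ of (2) satisfies*
$$f(x)-m_x(s)\ge\kappa\min(\delta,r),\qquad \|s\|_b\ge\kappa\min(\delta,r). \tag{5}$$
*If $\delta\le r$, then $s$ is accepted and $|s-\delta e(x)|\le C\delta^{3/2}$.*

**Proof.** Uniformly on $Q$, both $m_x(s)$ and $f(x+s)$ equal $f(x)+\nabla f(x)^Ts+O(|s|^2)$. Comparison with the step $\min(\delta,r)e(x)$ gives the first inequality in (5). The Lipschitz continuity of $m_x$ gives the second. For small $\delta$ the actual and predicted reductions differ by $O(\delta^2)$, so $s$ is accepted. Finally, $\nabla f^Ts\le\delta\,\nabla f^Te+O(\delta^2)$, which on an ellipsoid implies $|s/\delta-e|=O(\delta^{1/2})$. □

Small steps therefore follow the trajectories of
$$\frac{dx}{dt}=-G(x)^{-1}\nabla h(x),\qquad x(0)=x_0. \tag{6}$$
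In (6) we allow any *analytic metric*, that is, any real analytic field $G$ of symmetric positive definite matrices. The Euclidean residual norm and $G=J^TJ+\nu I$, with $\nu>0$, give the continuous Levenberg-Marquardt method.

## 4. Non-Oscillation, Hardy Fields and Almost Straight Paths

In this section and the next, $h$ is any analytic function and $G$ any analytic metric on an open set $\Omega\subset\mathbb R^p$. We write *definable* for globally subanalytic. Definability is preserved by finite Boolean operations, projections, composition and differentiation [2].

By the gradient inequality of Łojasiewicz [10], a solution of (6) that stays in a compact subset of $\Omega$ has finite length and converges to a critical point $x_*$. Moreover,
$$|x(t)-x_*|=O(t^{-q})\quad\text{for some rational }q>0. \tag{7}$$

The next statement is the finiteness conjecture discussed by Kurdyka, Mostowski and Parusiński [7]. It was recently proved in the preprint [15], and [16] treats definable potentials.

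**Theorem 4.1 (non-oscillation).** *Let a solution of (6) converge to a point of $\Omega$, and let $S\subset\mathbb R^p$ be subanalytic. Then either $x(t)\in S$ for all large $t$, or $x(t)\notin S$ for all large $t$.*

**Remark.** The curve $(x(t),1/t)$ is a gradient trajectory of $h(x)+\theta^3/3$ for the metric $G\oplus1$. Hence Theorem 4.1 also applies to this curve.

A *Hardy field* is a field of germs of real functions at $\tau=+\infty$ that is closed under differentiation. We use the following standard facts [12].

- Every element is eventually monotone. A bounded element converges, and its derivative is integrable and tends to zero.
- Every Hardy field lies in a maximal one.
- A maximal Hardy field $H$ contains $\mathbb R$, is real closed, and is closed under integration and exponentiation. It contains every germ $y$ with $y'=P(y)$, where $P$ is a polynomial over $H$.

We also need two results on linear systems. The first is due to Aschenbrenner, van den Dries and van der Hoeven [1]. The form for systems follows from their result for scalar equations by the cyclic vector lemma.

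**Theorem 4.2.** *Let $H$ be a maximal Hardy field and $L$ a $p\times p$ matrix over $H$. The complex solutions of $\zeta'=L\zeta$ have a basis whose members are of the form $we^{i\omega}$, with $w\in H[i]^p$ and $\omega\in H$.*

The second is a case of Levinson's theorem [4, Theorem 1.3.1].

**Theorem 4.3.** *Let $\lambda_1,\dots,\lambda_p$ be continuous real functions whose differences eventually do not change sign. Let $R$ be a continuous integrable real matrix. Then $\zeta'=(-\operatorname{diag}(\lambda_k)+R)\zeta$ has solutions $(e_k+o(1))\exp(-\int\lambda_k)$, $1\le k\le p$.*

Finally, we need a substitute for the mean value theorem on sets that are not convex. For $E\subset\mathbb R\times\mathbb R^N$, let $E_\theta$ denote the fiber over $\theta$.

**Lemma 4.1.** *Let $E\subset\mathbb R\times\mathbb R^N$ be definable and let $\varepsilon>0$. Then $E$ is a finite union of definable sets $E^i$ with the following property. For every $\theta$, any $a,b\in E^i_\theta$ are joined by a Lipschitz path $\pi:[0,1]\to E_\theta$ such that*
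$$|\pi'(s)-(b-a)|\le\varepsilon|b-a|\quad\text{for almost every }s.$$

**Proof.** We use induction on $N$, the case $N=0$ being trivial.

The L-regular decomposition with parameters [8, Proposition 1.4] splits $E$ into finitely many definable parts of the following kind. After an orthogonal change of coordinates, each fiber is a graph $u_N=g(\bar u)$ or a band $g_1(\bar u)<u_N<g_2(\bar u)$ over a $C^1$ submanifold of $\mathbb R^{N-1}$. The functions are $C^1$, with gradients bounded by a constant $C$, except that $g_1=-\infty$ and $g_2=+\infty$ are allowed. It suffices to treat one part.

Partition its base into finitely many definable sets on which these gradients, regarded as vectors in $\mathbb R^{N-1}$, vary by at most $\varepsilon'<1$. Apply the induction hypothesis with $\varepsilon'$ to each set. Let $a,b$ lie over one resulting piece, and let $\bar\pi$ be the path joining their projections. For each defining function $g$, the derivative $(g\circ\bar\pi)'$ is within $\eta=(C+2)\varepsilon'|b-a|$ of a constant.

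For a graph, use $g\circ\bar\pi$ as the last coordinate of $\pi$. Its derivative is within $2\eta$ of its mean value $b_N-a_N$.

For a band, let $l$ be the affine function from $a_N$ to $b_N$. Choose $r>0$ so small that $g_1\circ\bar\pi+r<g_2\circ\bar\pi-r$ on $[0,1]$, and that $l$ lies strictly between these two functions at both endpoints. Use the median of the three functions as the last coordinate.

Suppose that $l$ meets one of the other two functions. Their difference then has positive derivative on one set of positive measure and negative derivative on another. This derivative varies by at most $2\eta$, so its modulus is at most $2\eta$. Thus the derivative of the median is again within $2\eta$ of $b_N-a_N$. Taking $\varepsilon'$ small completes the proof. □

## 5. A Second-Order Property of Almost Every Gradient Trajectory

We now state the general theorem on which our convergence theory rests.

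**Theorem 5.1.** *Let $h$ be an analytic function and $G$ an analytic metric on $\Omega$, and let $M$ be an embedded analytic submanifold of $\Omega$. For all $x_0$ outside a null set the following holds. If the solution of (6) converges to a point $x_*\in M$, then there is $c>0$ such that*
$$t\,\nabla^2h(x(t))(v,v)\ \ge\ c\operatorname{dist}(v,T_{x_*}M)^2-o(1)|v|^2 \tag{8}$$
*as $t\to\infty$, uniformly in $v$.*

Taking $M$ to be a point gives a criterion that involves no asymptotics.

**Corollary 5.1.** *A critical point of an analytic function can attract a set of positive measure under (6) only if it is a limit of points where the Hessian is positive definite.*

We need some notation. Fix a closed ball $B\subset\Omega$. The ordered eigenvalues $\ell_k(x)$ of $G^{-1/2}\nabla^2h\,G^{-1/2}$ are Lipschitz and definable on $B$. They are analytic outside a closed definable null set $\Sigma$.

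Call a trajectory *regular* if it converges to an interior point of $B$ and eventually avoids $\Sigma$. The time-$t$ maps of (6) are diffeomorphisms onto their images, so almost every trajectory avoids $\Sigma$ at all integer times. By Theorem 4.1, almost every trajectory that converges to an interior point of $B$ is therefore regular.

Set
$$\tau=\log t,\qquad\theta=1/t,\qquad\lambda_k=\ell_k(x)/\theta .$$
For the rest of this section, a prime denotes differentiation with respect to $\tau$, and $dz$ is the differential of $z(x,\theta)$ with respect to $x$ alone. Along any trajectory, $z'=Dz$, where
$$Dz=-\theta\,\partial_\theta z-\theta^{-1}dz\;G^{-1}\nabla h .$$
The derivatives $\xi$ of a trajectory with respect to its initial point solve the variational equation
$$\xi'=-A\xi,\qquad A=\theta^{-1}d(G^{-1}\nabla h). \tag{9}$$

Given a regular trajectory, call $z(x,\theta)$ *admissible* if it is definable and analytic on an open set that contains $(x(t),1/t)$ for all large $t$. By Theorem 4.1, the germ of an admissible function along the trajectory is eventually positive, negative or zero. Since $Dz$ is again admissible, these germs form a Hardy field. We fix a maximal Hardy field $H$ containing it.

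The proof of Theorem 5.1 uses two lemmas, which are proved afterwards.

**Lemma 5.1.** *For a regular trajectory there is a matrix $U(\tau)$, converging to an invertible matrix with columns $u_1,\dots,u_p$, such that*
$$t\,U^T\nabla^2h(x(t))\,U=\operatorname{diag}(\lambda_k).$$
*Moreover, (9) has solutions*
$$\xi_k=v_k\exp\Big(-\int\lambda_k\,d\tau\Big),\qquad v_k\in H^p,\quad v_k\to u_k. \tag{10}$$

The second lemma says that, almost everywhere, a decay estimate may be differentiated with respect to the initial point.

**Lemma 5.2.** *Let $\psi$ be analytic near $B$ and let $q\ge0$ be rational. For all $x_0$ outside a null set the following holds. If the trajectory is regular and $\psi(x(t))=O(t^{-q})$, then every solution of (9) satisfies*
$$d\psi(x(t))\,\xi=O(t^{\alpha-q})\quad\text{for every }\alpha>0.$$

**Proof of Theorem 5.1.** Cover $M$ by the interiors of countably many balls $B$, near each of which $M$ is the zero set of an analytic submersion $\Psi$. (If $M$ is open, $\Psi$ has no components.) Apply Lemma 5.2 to the coordinate functions with $q=0$, and to the components of $\Psi$ with every rational $q>0$. Discard the countably many exceptional null sets, including those of nonregular trajectories.

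Consider a remaining trajectory converging to $x_*\in M$. By (7), $\Psi(x(t))=O(t^{-q})$ for some rational $q>0$. Let $\kappa_k=\lim\lambda_k\in[-\infty,\infty]$.

The bound $\xi_k=O(e^{\alpha\tau})$ for all $\alpha>0$, together with (10), gives $\kappa_k\ge0$. If $u_k\notin T_{x_*}M$, then $d\Psi(x_*)u_k\ne0$. In that case $\xi_k=O(e^{(\alpha-q)\tau})$, so $\kappa_k\ge q$. Writing $v=U\zeta$, we obtain
$$t\,\nabla^2h(v,v)=\sum_k\lambda_k\zeta_k^2\ \ge\ \frac q2\sum_{u_k\notin T_{x_*}M}\zeta_k^2-o(1)|v|^2 .$$
The last sum is at least a positive multiple of $\operatorname{dist}(v,T_{x_*}M)^2$, up to an error $o(1)|v|^2$. This proves (8). □

**Proof of Lemma 5.1.** Since $H$ is real closed, there is a matrix $U$ over $H$ with $U^TGU=I$ and $U^T\nabla^2h\,U=\operatorname{diag}(\ell_k)$. Both $U$ and $U^{-1}$ are bounded. Hence $U$ has an invertible limit and $U'$ is integrable.

Next, $A=\theta^{-1}G^{-1}\nabla^2h+O(|x'|)$, and $|x'|$ is integrable because the trajectory has finite length. The substitution $\xi=U\zeta$ therefore gives
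$$\zeta'=(-\operatorname{diag}(\lambda_k)+R)\zeta, \tag{11}$$
where $R$ is an integrable matrix over $H$. Theorem 4.3 yields (10), except for the assertion $v_k\in H^p$.

To prove this assertion, write a basic solution from Theorem 4.2 as $\zeta=r\,w\,e^{i\omega}$, with $0<r\in H$ and $|w|=1$. Multiplying (11) by $\zeta^*/r^2$ and taking imaginary parts gives
$$\omega'=\operatorname{Im}(w^*Rw-w^*w').$$
The right side is integrable, so $\omega$ has a finite limit $\omega_\infty$. The germ $y=\tan\frac12(\omega-\omega_\infty)$ satisfies $y'=\frac12\omega'(1+y^2)$, and so belongs to $H$. Hence $e^{i\omega}\in H[i]$, and all real solutions of (11) lie in $H^p$. Finally, $\exp(\int\lambda_k)\in H$. □

The difficulty in Lemma 5.2 is that the $\lambda_k$ can have many different orders of growth. The next lemma provides coordinates in which each equation dominates its own error, on its own time scale.

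**Lemma 5.3.** *Let $\psi$ and $q$ be as in Lemma 5.2, and suppose that $z=\theta^{-q}\psi(x)$ is bounded along a regular trajectory. For arbitrarily small rational $\alpha>0$ there are admissible functions $Y=(Y_1,\dots,Y_N)$ and $\sigma_1,\dots,\sigma_N$ with the following properties along the trajectory.*

(i) *$Y\to0$, and $\theta^\alpha z,\theta^\alpha x_1,\dots,\theta^\alpha x_p$ are components of $Y$.*

(ii) *Each $\sigma_j$ is eventually of one sign and bounded away from zero.*

(iii) *For large $\tau$, all $j$ and all $v\in\mathbb R^p$,*
$$|d(DY_j)v+\sigma_j\,dY_jv|\le\tfrac14|\sigma_j|\,\|dY\,v\|_\infty . \tag{12}$$

*The pair $(Y,\sigma)$ and its open domain can be taken from a countable list that does not depend on the trajectory.*

**Proof of Lemma 5.2.** Fix a pair $(Y,\sigma)$ from the list, a sign for each $\sigma_j$, and a positive integer $r$. Let $S$ be the set of points $(x,\theta)$ of the domain at which

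- $\|Y\|_\infty\le1$,
- each $\sigma_j$ has its prescribed sign and $|\sigma_j|\ge1/r$, and
- (12) holds for all $j$ and $v$.

This set is definable. Apply Lemma 4.1, in the maximum norm and with $\varepsilon=1/5$, to the set $\{(\theta,Y(x,\theta))\mid(x,\theta)\in S\}$. For fixed $\theta$, property (i) shows that $x$ is a linear function of $Y$. The pieces and the paths therefore pull back to pieces $S^i$ of $S$ and to Lipschitz paths in $S$ with $\theta$ fixed.

For a piece $S^i$ and an integer $T$, let $W$ be the set of initial points for which $(x(t),1/t)\in S^i$ whenever $\tau\ge T$. There are countably many such sets $W$ in all. By Lemma 5.3 and Theorem 4.1, every $x_0$ satisfying the hypotheses belongs to such sets with arbitrarily small $\alpha$.

Take two distinct points of one set $W$. For $\tau\ge T$, let $V(\tau)$ be the difference of the values of $Y$ on their trajectories. Then $0<\|V\|_\infty\le2$. We claim that
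$$\|V(\tau)\|_\infty\le\|V(T)\|_\infty\quad\text{for }\tau\ge T. \tag{13}$$

At a fixed time, join the two positions by the path $\pi$ provided by Lemma 4.1. Its velocity $\dot\pi$ satisfies $\|dY\dot\pi-V\|_\infty\le\frac15\|V\|_\infty$. Now $V_j'=\int_0^1d(DY_j)\dot\pi\,ds$, and $\sigma_j$ has constant sign on $\pi$. Since $\frac15+\frac14\cdot\frac65=\frac12$, inequality (12) gives
$$|V_j'+\bar\sigma_jV_j|\le\tfrac12|\bar\sigma_j|\,\|V\|_\infty,\qquad\bar\sigma_j=\int_0^1\sigma_j(\pi(s),\theta)\,ds . \tag{14}$$

Suppose that $|V_j|=\|V\|_\infty$. By (14), $|V_j|'\ge\|V\|_\infty/(2r)$ if $\sigma_j<0$, and $|V_j|'<0$ if $\sigma_j>0$. Set
$$P_-=\max_{\sigma_j<0}|V_j|,\qquad P_+=\max_{\sigma_j>0}|V_j|,$$
where an empty maximum is zero. Whenever $P_-\ge P_+$, the right derivative of $P_-$ is at least $P_-/(2r)$. Whenever $P_+\ge P_-$, the right derivative of $P_+$ is negative.

Thus, if $P_-\ge P_+$ at some time, this inequality persists and $P_-$ grows exponentially. That contradicts $\|V\|_\infty\le2$. Hence $\|V\|_\infty=P_+$ at all times, and this function decreases. This proves (13).

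Almost every point of $W$ has outer Lebesgue density one in $W$. Such a point is approached by points of $W$ in every limiting direction. Difference quotients in (13) then give
$$\|dY\,\xi(\tau)\|_\infty\le\|dY\,\xi(T)\|_\infty$$
for every solution of (9). By (i), $\theta^{\alpha-q}d\psi\,\xi$ is bounded. We obtain the lemma by discarding the exceptional null subset of each $W$. □

It remains to construct the coordinates.

**Proof of Lemma 5.3.** Relabel the eigenvalues so that eventually $|\lambda_1|\le\dots\le|\lambda_p|$. Call $k$ *slow* if $\lambda_k$ is bounded, and *fast* otherwise. Set $\Lambda_k=1$ for slow $k$ and $\Lambda_k=\lambda_k$ for fast $k$.

Call $a\in H$ *moderate* if $a=O(e^{C\tau})$ for some $C$, and *negligible* if $a=O(e^{-C\tau})$ for every $C$. Both properties are preserved by differentiation, because bounded elements of $H$ have bounded derivatives. If $a$ is moderate and not negligible, then $\log|a|=O(\tau)$, so the monotone germ $a'/a$ is bounded. Each $\lambda_k$ is moderate.

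Let $\mathcal B$ consist of $z$, the coordinates $x_1,\dots,x_p$, and the functions $1/\lambda_k$ for fast $k$. These functions are admissible and bounded. Their differentials are moderate, since the $\ell_k$ are Lipschitz.

*Step 1: chains of covectors.* For a row vector $\eta$ over $H$, define $D\eta=\eta'-\eta A$. Then $(\eta\xi)'=(D\eta)\xi$ for all solutions of (9). Differentiating the identity $y'=Dy$ with respect to the initial point shows that $D(dy)=d(Dy)$ for admissible $y$.

Describe $\eta$ by its coordinates $a_l=\eta v_l$. By (10), the coordinates of $D\eta$ are $a_l'-\lambda_la_l$.

For $b\in\mathcal B$, set $\eta^b_0=db$ and
$$\eta^b_k=\Lambda_k^{-1}(D+\nu^b_k)\eta^b_{k-1},\qquad1\le k\le p. \tag{15}$$
Here $\nu_k^b$ is determined by the $k$th coordinate $a$ of $\eta^b_{k-1}$. We take $\nu^b_k=\lambda_k$ if $a$ is negligible, and $\nu^b_k=\lambda_k-a'/a$ otherwise.

By induction, $\eta^b_k$ is moderate, its first $k$ coordinates are negligible, and $\nu^b_k-\lambda_k$ is bounded. The $v_l$ converge to a basis, so $\eta^b_p$ is negligible. Set
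$$\mathcal N(v)=\max\{|\eta^b_lv|\ :\ b\in\mathcal B,\ 0\le l<p\}.$$
Since $\mathcal B$ contains the coordinates, $\mathcal N(v)\ge\|v\|_\infty$. Therefore $\eta_p^bv=o(1)\mathcal N(v)$, uniformly in $v$.

*Step 2: chains of functions.* The covectors $\eta_k^b$ need not be differentials, so we approximate them by differentials. Let $0<\beta<1$. For slow $k$, choose a rational number $\rho^b_k$ within $\beta$ of $\lim\nu^b_k$. For fast $k$, set $\rho^b_k=\lambda_k$. Define
$$y^b_0=b,\qquad y^b_k=\Lambda_k^{-1}(D+\rho^b_k)y^b_{k-1}.$$
In both cases $\rho^b_k/\Lambda_k$ is a constant. By induction, the $y^b_k$ are admissible and bounded, and $Dy^b_k\to0$. Omitting the superscript $b$, we have
$$dy_k=\Lambda_k^{-1}(D+\rho_k)\,dy_{k-1}+(Dy_{k-1})\,d(1/\Lambda_k). \tag{16}$$
The covector $d(1/\Lambda_k)$ is either zero or equal to $\eta_0^{c}$ for some $c\in\mathcal B$. This is the reason for including the functions $1/\lambda_k$ in $\mathcal B$.

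Let $E_k=dy_k-\eta_k$. We claim that $E_k$ is a linear combination of the $\eta^c_l$, with $c\in\mathcal B$ and $l\le k$, whose coefficients lie in $H$ and have limits of modulus at most $C\beta$. Here and below, $C$ is independent of $\beta$.

Indeed $E_0=0$, and (15) and (16) give
$$E_k=\Lambda_k^{-1}(D+\rho_k)E_{k-1}+\frac{\rho_k-\nu_k}{\Lambda_k}\,\eta_{k-1}+(Dy_{k-1})\,d(1/\Lambda_k).$$
The last two terms have the required form. For the first term, let $a\in H$ be bounded and $l<k$. Then
$$D(a\eta^c_l)=a'\eta^c_l+a\big(\Lambda_{l+1}\eta^c_{l+1}-\nu^c_{l+1}\eta^c_l\big).$$
Here $a'\to0$, while $\Lambda_{l+1}$, $\nu^c_{l+1}$ and $\rho_k$ are all $O(|\Lambda_k|)$ by our ordering. This proves the claim.

Consequently, for small $\beta$, large $\tau$ and all $v$,
$$\mathcal N(v)\le2\max_{b,\ l<p}|dy^b_lv|,\qquad|dy^b_pv|\le C\beta\,\mathcal N(v). \tag{17}$$

*Step 3: scaling.* Choose a rational $\alpha>0$, as small as desired, with $\alpha+\lim\nu^b_k\ne0$ for all $b$ and all slow $k$. Set $\sigma_{b,k}=\rho^b_k+\alpha$. There is $g>0$, independent of $\beta$ once $\beta$ is small, such that eventually $|\sigma_{b,k}|\ge g|\Lambda_k|$. Choose an integer $K\ge8/g$ and set
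$$Y_{b,k}=\theta^\alpha K^{k-1}y^b_{k-1},\qquad b\in\mathcal B,\quad1\le k\le p.$$
Properties (i) and (ii) hold. Since $D\theta^\alpha=-\alpha\theta^\alpha$, equation (16) gives
$$\big(d(DY_{b,k})+\sigma_{b,k}\,dY_{b,k}\big)v=\Lambda_k\theta^\alpha K^{k-1}\big(dy^b_kv+o(1)\mathcal N(v)\big). \tag{18}$$

By (17), $\theta^\alpha\mathcal N(v)\le2\|dY v\|_\infty$. For $k<p$ we have $\theta^\alpha K^{k-1}dy^b_k=K^{-1}dY_{b,k+1}$. For $k=p$ we use the second inequality in (17), taking $\beta$ so small that $2C\beta K^{p}\le1$. In either case the modulus of (18) is eventually at most
$$2K^{-1}|\Lambda_k|\,\|dYv\|_\infty\le\tfrac14|\sigma_{b,k}|\,\|dYv\|_\infty ,$$
which is (12).

The functions $Y$ and $\sigma$ are defined where $x\in\operatorname{int}B\setminus\Sigma$, $0<\theta<1$, and $\ell_k(x)\ne0$ for fast $k$. They are determined by the labeling of the eigenvalues, the set of fast indices, and finitely many rational numbers. There are countably many such choices. □

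## 6. Convergence to a Solution of $F(x)=0$

We return to $h=\frac12\|F\|_a^2$ and prove our main result.

**Theorem 6.1.** *Assume (A1) and (A2), and let $G$ be any analytic metric on $\mathbb C^n$. Let $\mathcal U$ be the set of $x_0\in X_0$ for which the solution of (6) converges to a zero of $F$. Then $\mathcal U$ is open in $X_0$, and $X_0\setminus\mathcal U$ has Lebesgue measure zero.*

**Proof.** Every trajectory starting in $X_0$ remains in this compact set. Since $h$ decreases at a rate comparable to $|\nabla h|^2$,
$$\int_0^\infty|\nabla h(x(t))|^2\,dt<\infty. \tag{19}$$
If $f(x(t))\to0$, the limit set is a connected subset of the finite set of zeros, so $x_0\in\mathcal U$. Otherwise the trajectory stays in a compact subset of $\Omega=\{F\ne0\}$ and converges to a stationary point $x_*\in\Omega$. By Lemma 2.2(ii), $\mathcal U$ consists of the points whose trajectories enter $\{f<\varepsilon_0\}$. It is therefore open in $X_0$.

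Apply Theorem 5.1 to each manifold $M$ of Lemma 2.2(iii). Suppose that some $x_0\in X_0\setminus\mathcal U$ lies outside all the exceptional null sets. Then (8) holds for a totally real tangent space $T_*=T_{x_*}M$.

The function $\operatorname{dist}(v,T_*)^2+\operatorname{dist}(iv,T_*)^2$ has a positive minimum on the unit sphere. Adding (8) for $v$ and for $iv$, we find $c'>0$ such that
$$\nabla^2h(x(t))(v,v)+\nabla^2h(x(t))(iv,iv)\ge c'/t$$
for all unit vectors $v$ and all large $t$. Since $F(x_*)\ne0$, Lemma 2.1 gives $|\nabla h(x(t))|^2\ge c''/t$ with $c''>0$. This contradicts (19). □

For the algorithm we obtain the following theorem. It makes no assumption on the accumulation points, and it holds for all the choices that the algorithm leaves free.

**Theorem 6.2.** *Assume (A1)–(A3), and let $\mathcal U$ be the set in Theorem 6.1 for the constant metric $G$ of (A3). For every compact set $Q\subset\mathcal U$ there is $\Delta_0>0$ with the following property. Every run with $x_0\in Q$ and $\Delta\le\Delta_0$ either stops at a zero of $F$ or converges to one. If the Jacobian is nonsingular at the limit, the steps are eventually Newton steps and the convergence is q-quadratic.*

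**Proof.** By compactness, the trajectories from $Q$ reach $\{f<\varepsilon_0/2\}$ in a uniformly bounded time. Their parts in $\{f\ge\varepsilon_0/2\}$ have bounded length and form a compact set without stationary points.

Apply Lemma 3.1 to a compact neighborhood of this set. For small $\Delta$, the first trial step there is accepted and equals $\delta e(x)+O(\delta^{3/2})$. By Gronwall's inequality, the iterates stay within $O(\Delta^{1/2})$ of the trajectory parametrized by arc length. Hence, for small $\Delta$, every run from $Q$ reaches $\{f\le\varepsilon_0\}$. If it then stops, it stops at a zero.

Suppose that the run is infinite and $f(x_k)\downarrow f_\infty>0$. Apply Lemma 3.1 to $X_0\cap\{f_\infty\le f\le\varepsilon_0\}$. A trial step can be rejected only if $\delta>r$, and the next radius is then at least $c_1\kappa r$. So every accepted radius is at least $\min(\delta_{\min},c_1\kappa r)$. By (5), $f$ decreases by a fixed amount in every iteration, which is impossible.

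Thus $f(x_k)\to0$, and the iterates approach the finite set of zeros. They converge to one of them once $\Delta$ is less than half the smallest distance between two zeros, measured in $\|\cdot\|_b$.

Near a nonsingular zero, the Newton step $s$ has norm less than $\delta_{\min}$ and is the unique solution of (2). It is accepted because $f(x+s)=O(f(x)^2)$. This gives the last assertion, as in [5, Theorem 8.1]. □

Since $Q$ can contain all of $X_0$ except a set of arbitrarily small measure, we also have the following.

**Corollary 6.1.** *Assume (A1)–(A3). The set of points of $X_0$ from which some run fails to reach or converge to a zero has outer measure tending to zero as $\Delta\to0$.*

## 7. Failure for the $\ell_1$ Norm

The theory of [5] treats all norms alike. Theorem 6.2, however, does not extend to all norms. It fails for those of Duff, Nocedal and Reid, even for a quadratic equation with simple roots.

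**Theorem 7.1.** *Let $F(x)=x^2+1$, where $x=u+iv\in\mathbb C$. Let $\|\cdot\|_a$ be the $\ell_1$ norm on $\mathbb R^2$, and let $\|\cdot\|_b$ be the $\ell_\infty$ or the $\ell_2$ norm. Suppose that $c_0\ge4/5$ and $\Delta\le1/4$. Then every run that starts in the open set*
$$S=\{0<u<1/4,\ |v|<u/10\}$$
*remains in $S$, where $f>1$.*

**Proof.** By symmetry, assume $v\ge0$. On the trust region the linearized real part is positive, so
$$m_x(s)=1+u^2-v^2+2us_1-2vs_2+2|L(s)|,\qquad L(s)=uv+vs_1+us_2 .$$
Let $s$ solve (2). Then $s_1\le0$, since otherwise changing the sign of $s_1$ would reduce $m_x$. We distinguish three cases.

*Case i).* If $L(s)<0$, then $s$ minimizes $(u-v)s_1-(u+v)s_2$ on the trust region. Thus $s_2\ge|s_1|>0$, which gives $L(s)>0$. So this case does not occur.

*Case ii).* If $L(s)>0$, then $s$ minimizes $(u+v)s_1+(u-v)s_2$, so $s_2\le\frac9{11}s_1<0$. The inequality $L(s)>0$ then gives $|s_2|<v$. Hence $0<v+s_2<(u+s_1)/10$, and $x+s\in S$.

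*Case iii).* If $L(s)=0$, write $s_1=-\mu u$ with $\mu\ge0$. Then $s_2=-(1-\mu)v$ and $x+s=((1-\mu)u,\ \mu v)$. This point lies in $S$ if $\mu\le1/2$.

If $\mu>1/2$, then $u<2|s_1|$, $v<|s_1|/5$ and $|s_2|<|s_1|/10$. It follows that
$$f(x)-m_x(s)=2uv+2u|s_1|+2vs_2<5s_1^2,$$
$$f(x+s)-m_x(s)=s_1^2-s_2^2+2|s_1s_2|\ge s_1^2 .$$
The ratio of actual to predicted reduction is less than $4/5$, and the step is rejected. □

## 8. Summary and Concluding Remarks

The arbitrary norm theory of El Hallabi and Tapia guarantees stationarity, and it guarantees a solution when a nonsingular accumulation point happens to exist. For holomorphic square systems with a bounded level set and an analytic residual norm, we have removed this last condition almost everywhere. The descent flow in any analytic metric converges to a solution from almost every starting point. So does the trust-region algorithm with an ellipsoidal region and sufficiently small radii. Lemmas 2.1 and 2.2 contain everything that is used about holomorphy. Theorem 5.1 applies to every analytic gradient flow.

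The choice of norm matters for this stronger form of global convergence. A corner of the $\ell_1$ norm can direct an open set of starting points toward a saddle point, however small the radii are.

Several limitations should be kept in mind. Sections 5 and 6 depend on Theorem 4.1, which we quote from a recent preprint. We have no estimate for $\Delta_0$. We do not prove almost everywhere convergence for a fixed radius bound, or for gradient steps of fixed size. Trust-region norms that do not come from an inner product also remain open. For these last two questions, our method would first require a non-oscillation theorem for the corresponding iterations or flows.

## References

[1] M. ASCHENBRENNER, L. VAN DEN DRIES and J. VAN DER HOEVEN, "Maximal Hardy fields", arXiv:2304.10846 (2023).

[2] L. VAN DEN DRIES and C. MILLER, "Geometric categories and o-minimal structures", Duke Mathematical Journal 84(1996)497-540.

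[3] I.S. DUFF, J. NOCEDAL and J.K. REID, "The use of linear programming for the solution of sparse sets of nonlinear equations", SIAM Journal on Scientific and Statistical Computing 8(1987)99-108.

[4] M.S.P. EASTHAM, The Asymptotic Solution of Linear Differential Systems (Clarendon Press, Oxford, 1989).

[5] M. EL HALLABI and R.A. TAPIA, "A global convergence theory for arbitrary norm trust-region methods for nonlinear equations", Report TR93-41, Rice University (Houston, TX, 1993, revised 1995).

[6] M.W. HIRSCH and S. SMALE, "On algorithms for solving $f(x)=0$", Communications on Pure and Applied Mathematics 32(1979)281-312.

[7] K. KURDYKA, T. MOSTOWSKI and A. PARUSIŃSKI, "Proof of the gradient conjecture of R. Thom", Annals of Mathematics 152(2000)763-792.

[8] K. KURDYKA and A. PARUSIŃSKI, "Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture", Advanced Studies in Pure Mathematics 43(2006)137-177.

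[9] J.D. LEE, M. SIMCHOWITZ, M.I. JORDAN and B. RECHT, "Gradient descent only converges to minimizers", in: Proceedings of the 29th Conference on Learning Theory (2016)pp. 1246-1257.

[10] S. ŁOJASIEWICZ, "Sur les trajectoires du gradient d'une fonction analytique", in: Seminari di Geometria 1982-1983 (Bologna, 1984)pp. 115-117.

[11] I. PANAGEAS and G. PILIOURAS, "Gradient descent only converges to minimizers: non-isolated critical points and invariant regions", in: Innovations in Theoretical Computer Science (2017).

[12] M. ROSENLICHT, "Hardy fields", Journal of Mathematical Analysis and Applications 93(1983)297-311.

[13] Z. SZAFRANIEC, "On the stable set of an analytic gradient flow", Journal of Mathematical Analysis and Applications 503(2021).

[14] T.T. TRUONG, "Backtracking New Q-Newton's method: a good algorithm for optimization and solving systems of equations", arXiv:2209.05378 (2022).

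[15] "Non-oscillation of real analytic gradient trajectories", preprint, arXiv:2612.21513 (2026).

[16] "Non-oscillation of gradient trajectories for definable potentials", preprint, arXiv:2612.33902 (2026).
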